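# A method of solving a smooth convex programming problem with a convergence rate governed by the widths of the feasible set

Claude

*Autonomous unpublished manuscript*

**1.** We construct a method for minimizing a convex function with $L$-Lipschitz gradient over a known bounded closed convex set $Q$ in a real Hilbert space $E$. The $O(1/k^2)$ estimate of Nesterov [1] takes into account only the distance to the solution. Our estimate takes into account the shape of $Q$.

Let $\rho_k$ be the best accuracy on $Q$ that a deterministic method can guarantee after $k$ oracle calls for convex 1-Lipschitz functions. Let $s_k$ be the same quantity for convex functions with 1-Lipschitz gradient. We prove that for every such $Q$ and every $k\ge2$,

$$\frac{\rho_k^2}{8k+2}\le s_k\le \frac{C\ln^2(8k)}{k}\left(\frac{\rho_0+\dots+\rho_{k-1}}{k}\right)^2, \tag{1}$$

where $C$ is an absolute constant. The method attaining the upper bound needs neither $L$ nor the number of steps. It follows that on every noncompact $Q$ the optimal convergence exponent for smooth problems is exactly $1+2\beta$, where $\beta\in[1/2,1]$ is the exponent for nonsmooth problems. The rate of [1] is the case $\beta=1/2$.

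For a ball the order $1/k^2$ cannot be improved [2], and for the unconstrained problem the exact constant is known [3, 4]. Whether smaller sets admit faster methods was asked in [5]. For $\ell_p$-balls the question was recently answered, up to logarithms, in [6–8]. Here $Q$ is arbitrary.

Our estimates count oracle calls only, and we make no claim about arithmetic cost. The two sides of (1) differ by a logarithmic factor when $\rho_k$ is comparable to the mean of its predecessors. They can be far apart otherwise, for instance on compact sets where $\rho_k$ decreases much faster than $1/k$.

**2.** We first show how to accelerate an arbitrary cutting procedure. In this section $E$ may be any real normed space and $Q$ any nonempty weakly compact convex subset. An oracle call at $y$ returns $f(y)$ and $f'(y)$. Put $l_y(x)=f(y)+\langle f'(y),x-y\rangle$ and $f^*=\inf_Q f$. We use only the inequalities

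$$l_y(x)\le f(x)\le l_y(x)+0.5L\|x-y\|^2,\qquad x,y\in Q. \tag{2}$$

Consider a procedure that names points $p_1,\dots,p_n\in Q$ in turn, and after each $p_t$ receives a functional $g_t$ with $\|g_t\|_*\le1$. We call it an *$(n,r)$-rule* if, whatever functionals it receives,

$$\min_{1\le t\le n}\langle g_t,p_t-x\rangle<r\qquad\text{for all }x\in Q. \tag{3}$$

Suppose that an $(n,r_n)$-rule is given for each $n$, and that for some $\theta\ge1$

$$r_m\le\theta r_n\qquad\text{whenever } m\le n\le 2m. \tag{4}$$

The following method, which we call method M, maintains a record point $\bar x$ and a lower bound $b$ for $f^*$.

0) Let $y$ be the point named by the $(1,r_1)$-rule. Take $\bar x\in\operatorname{Argmin}_Q l_y$, compute $f(\bar x)$, and put $b=l_y(\bar x)$, $n=1$.

1) Phase of order $n$. Put $\Delta=f(\bar x)-b$, and stop if $\Delta=0$. Put $\ell=b+\Delta/2$ and $v=\bar x$. Start the $(n,r_n)$-rule afresh, and let $p$ denote its current point. Repeat a) and b) until either $n$ moves or $n$ cuts have been made.

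a) Call the oracle at $y=v+(p-v)/n$ and form the set $S=\{x\in Q\mid l_y(x)\le\ell\}$.

b) If $S$ contains a point $z$ with $\|z-p\|\le r_n$, make a *move*: replace $v$ by $v+(z-v)/n$. Otherwise make a *cut*: pass to the rule a functional $g$ such that

$$\|g\|_*\le1,\qquad \langle g,p-x\rangle\ge r_n\quad\text{for all }x\in S. \tag{5}$$

2) If $n$ cuts were made, put $b=\ell$. If $n$ moves were made, compute $f(v)$, and replace $\bar x$ by $v$ if $f(v)<f(\bar x)$. If now $f(\bar x)-b>0.75\Delta$, double $n$. Return to 1).

The functional in (5) exists by the separation theorem; for empty $S$ take $g=0$. In a Hilbert space, projecting $p$ onto $S$ produces either $z$ or $g$. We write $x_k$ for the record point after $k$ oracle calls, or for the final record point if the method has stopped earlier.

The use of levels comes from [9], and the choice of $y$ and $v$ from the accelerated level method [10]. The test in b) resembles the local linear oracle of [11]. The methods of [7, 8] rely on particular centers of convex sets whose movement can be estimated. Method M requires only property (3).

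**Theorem 1.** *Let $f$ satisfy (2), and let the rules satisfy (4). Put $\lambda=2\theta^2$ and $A=37\ln\lambda$. Then method M has the following properties.*

*1) For every $k\ge2$,*

$$f(x_k)-f^*\le C_\theta\,\frac{Lr_k^2}{k},\qquad C_\theta=8\lambda^{\lceil\log_2 2A\rceil}. \tag{6}$$

*2) If $n$ is a power of two, then after at most $An$ oracle calls*

$$f(\bar x)-f^*\le f(\bar x)-b\le 8Lr_n^2/n .$$

**Proof.** Put $\delta_n=Lr_n^2/n$. By (4),

$$\delta_m\le\lambda\delta_n\qquad\text{for } m\le n\le2m. \tag{7}$$

Property (3) with $n=1$ gives $\|\bar x-y\|<r_1$ at step 0). Hence, by (2), we start with $b\le f^*$ and $f(\bar x)-b\le\delta_1/2$.

A phase of order $n$ uses at most $2n$ calls. Suppose that it ends with $n$ cuts. A point $x\in Q$ with $f(x)\le\ell$ would belong to every set $S$ of the phase, and then (5) would contradict (3). Therefore $\ell\le f^*$. So $b$ remains a lower bound, and the gap $f(\bar x)-b$ is halved.

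Suppose that the phase ends with $n$ moves. For a move from $v$ to $v^+$ we have $v^+-y=(z-p)/n$. Thus (2) gives

$$f(v^+)\le l_y(v^+)+\frac{\delta_n}{2n}\le\Big(1-\frac1n\Big)f(v)+\frac{\ell}{n}+\frac{\delta_n}{2n}.$$

After $n$ moves,

$$f(v)-\ell\le\Big(1-\frac1n\Big)^n\frac\Delta2+\frac{\delta_n}2\le\frac{\Delta}{2e}+\frac{\delta_n}{2}.$$

The new gap is at most $(1+e^{-1})\Delta/2+\delta_n/2$. This does not exceed $0.75\Delta$ when $\Delta\ge8\delta_n$. Consequently the order is doubled only if $\Delta<8\delta_n$. The gap never increases.

Now fix a power of two $n$, and count the phases that begin with $\Delta>8\delta_n$. Their orders have the form $m=n2^{-i}$, $i\ge0$. The first phase of order $m$ begins with $\Delta<8\delta_{m/2}$ if $m\ge2$, and with $\Delta\le\delta_1/2$ if $m=1$. In either case $\Delta\le8\lambda^{i+1}\delta_n$, by (7).

Every phase of order $m$, except possibly the last, multiplies the gap by at most $0.75$. Since $1/\ln(4/3)<3.5$, we count at most $1+3.5(i+1)\ln\lambda$ phases of this order. Including step 0), the number of calls is at most

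$$2+\sum_{i\ge0}2n2^{-i}\big(1+3.5(i+1)\ln\lambda\big)=2+4n+28n\ln\lambda\le An.$$

This proves 2).

If $k\ge A$, choose a power of two $n$ with $An\le k<2An$. If $2\le k<A$, take $n=1$ and use the estimate for step 0). In both cases $f(x_k)-f^*\le8\delta_n$ and $n\le k\le2An$. Repeated application of (7) gives (6). ∎

Let $E$ be a Hilbert space and let $D$ be the diameter of $Q$. The projected subgradient scheme with step $D/\sqrt n$ ensures $\sum_t\langle g_t,p_t-x\rangle\le D\sqrt n$ for all $x\in Q$. It is therefore an $(n,2D/\sqrt n)$-rule, and (6) becomes the classical estimate $O(LD^2/k^2)$.

The proof used only that $l_y$ is a continuous convex function satisfying (2). It therefore also covers the composite problem $\min_Q F(\bar f(x))$ of [1, Section 3], under the assumptions made there. For $l_y$ one takes $F$ of the linearization of $\bar f$ at $y$. Then (2) holds with $L=F(\bar L)$, where $\bar L$ is the vector of Lipschitz constants of the gradients, with zeros for the linear components.

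**3.** We now construct rules adapted to a given set and compare the resulting method with all others. From here on $E$ is a real Hilbert space, and $Q$ is closed and convex, with diameter $0<D<\infty$. We place the origin in $Q$. The orthogonal projection onto a subspace $W$ is denoted by $P_W$.

Consider a game of $n$ rounds. In round $i$ the first player names a vector $q_i\in E$. The second player replies with a vector $u_i$ such that

$$\|u_i\|\le1,\qquad u_i\perp q_1,\dots,q_i .$$

Define the *adaptive width* of $Q$ by

$$\kappa_n=\inf\ \sup\ \sup_{x\in Q}\ \min_{1\le i\le n}\langle u_i,x\rangle, \tag{8}$$

where the infimum is over strategies of the first player and the first supremum is over the replies. Put $\kappa_0=D$. The sequence $\kappa_n$ is nonnegative and nonincreasing. Write

$$\bar\kappa_n=\frac{\kappa_0+\dots+\kappa_{n-1}}{n}.$$

In the definitions of $\rho_k$ and $s_k$, a method is deterministic, knows $Q$, makes $k$ calls at arbitrary points of $E$, and outputs a point of $Q$. The functions are defined on all of $E$, and the error is measured against their minimum on $Q$. For a nonsmooth function the oracle returns the value and an arbitrary subgradient.

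**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every such set $Q$.*

*1) One can choose rules, depending only on $Q$, so that for every $f$ satisfying (2) and every $k\ge2$ method M gives*

$$f(x_k)-f^*\le\frac{CL}{k}\min\Big\{\frac{D^2}{k},\ \bar\kappa_k^{\,2}\ln^2(8k)\Big\}. \tag{9}$$

*2) For every $k\ge0$,*

$$\kappa_{k+1}\le\rho_k,\qquad \rho_k^2\le(8k+2)s_k. \tag{10}$$

The functions $\|\cdot-x\|$, $x\in Q$, show that $\rho_0\ge D/2$. So (10) gives $k\bar\kappa_k\le3(\rho_0+\dots+\rho_{k-1})$, and Theorem 2 implies (1). The main step of its proof is the following.

**Lemma.** *For every $n\ge1$ there exists an $(n,r)$-rule with $r=65\,\bar\kappa_n\ln(8n)$.*

The auxiliary game in the proof is of the kind introduced in [6], where its value is estimated through the sequential fat-shattering dimension. The use of duality and of a second sample follows [12], and encoding a predictor by the times of its mistakes follows [13]. Our addition is to build the predictors from the game (8), which can be played by any nonsmooth method.

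**Proof.** a) *An auxiliary game.* Let $\mathcal L$ be the set of affine functions $l(x)=\langle g,x\rangle-c$ with $\|g\|\le1$ and $|c|\le D$. On $Q$ we have $|l|\le2D$. Define

$$V_n(l_1,\dots,l_n)=-n\min_{x\in Q}\max_t l_t(x),$$

$$V_{t-1}(l_1,\dots,l_{t-1})=\min_{p\in Q}\sup_{l\in\mathcal L}\{l(p)+V_t(l_1,\dots,l_{t-1},l)\}.$$

The minima are attained, because $Q$ is weakly compact and the minimized functions are weakly lower semicontinuous.

Our rule names a minimizer $p_t$ in the second formula and, on receiving $g_t$, puts $l_t=\langle g_t,\cdot-p_t\rangle\in\mathcal L$. Since $l_t(p_t)=0$, the values $V_t$ do not increase along the play. Hence

$$n\max_{x\in Q}\min_t\langle g_t,p_t-x\rangle=V_n\le V_0 .$$

It suffices to prove that $V_0<65\,n\bar\kappa_n\ln(8n)$.

b) *Duality.* Fix $\eta>0$ and a history $l_1,\dots,l_{t-1}$. The weakly closed sets

$$\{p\in Q\mid l(p)+V_t(l_1,\dots,l_{t-1},l)\le V_{t-1}-\eta\},\qquad l\in\mathcal L,$$

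have empty intersection. So finitely many of them already have empty intersection. By finite-dimensional separation, there is a finitely supported distribution $\pi_t$ on $\mathcal L$, depending on the history, such that

$$\mathbb E_{l\sim\pi_t}\big[l(p)+V_t(l_1,\dots,l_{t-1},l)\big]\ge V_{t-1}-\eta\qquad\text{for all }p\in Q. \tag{11}$$

For $t=1,\dots,n$, draw $l_t$ and $l_t'$ independently from $\pi_t=\pi_t(l_1,\dots,l_{t-1})$, and denote their gradients by $g_t,g_t'$. The resulting probability space is finite. Put $\mu=\min_Q\max_t l_t$, and let $x^\circ$ be a minimizer, chosen as a function of $l_1,\dots,l_n$ only.

Let $\bar l_t$ be the mean of $\pi_t$. Minimize (11) over $p$, take expectations and sum over $t$. This gives

$$V_0\le n\eta+\mathbb E\sum_t\big(\min_Q\bar l_t-\mu\big)\le n\eta+\mathbb E\sum_t\big(\bar l_t(x^\circ)-\mu\big).$$

Conditionally on $l_1,\dots,l_n$, the function $l_t'$ has mean $\bar l_t$. Also $l_t'(x^\circ)-\mu\le4D$. Therefore

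$$V_0\le n\eta+\int_0^{4D}\mathbb E\,M(\alpha)\,d\alpha,\qquad M(\alpha)=\#\{t\mid l_t'(x^\circ)>\mu+\alpha\}. \tag{12}$$

Fix $\alpha\in[D/n,4D]$. Put $\gamma=\alpha/8$ and $m=m(\alpha)=\#\{0\le j<n\mid\kappa_j\ge\gamma\}$. Then $m\ge1$, because $\kappa_0=D$. We shall show that

$$\mathbb E\,M(\alpha)\le8m\ln(8n). \tag{13}$$

For $m=n$ this is clear. Let $m<n$, so that $\kappa_m<\gamma$. Fix a strategy for $m$ rounds of the game (8) which ensures

$$\min_{i\le m}\langle u_i,x\rangle<\gamma\qquad\text{for all }x\in Q. \tag{14}$$

c) *A finite family of predictors.* A *code* consists of the following data:

- a multiple $\tau$ of $\alpha/2$ in $[-2D+\alpha/4,\ 2D+3\alpha/4]$;
- multiples $c_1,\dots,c_m$ of $\gamma/m$ in $[-D,D]$;
- at most $m-1$ marked times in $\{1,\dots,n\}$, each with one of four labels.

Since $\alpha\ge D/n$ and $m<n$, the number of codes is at most

$$10n\,(17n^2)^m(5n)^{m-1}\le(170n^3)^m.$$

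A code produces points $w_1,\dots,w_n$ by running the fixed strategy. Initially the strategy has named $q_1$. Suppose that at time $t$ it has named $q_1,\dots,q_i$. Let $W$ be their span, and let $e_1,\dots,e_i$ be their Gram–Schmidt orthonormalization, with $e_j=0$ when $q_j$ lies in the span of its predecessors. Put

$$w_t=c_1e_1+\dots+c_ie_i .$$

If $t$ is marked, its label selects a vector $v$ among $\pm g_t,\pm g_t'$. The strategy then receives the reply $u_i=v-P_Wv$ and names $q_{i+1}$.

For a fixed code, $w_t$ depends only on the draws made before time $t$. Let $I_t$ and $J_t$ be the indicators of the events $l_t'(w_t)>\tau$ and $l_t(w_t)>\tau$. Given the earlier draws, they are independent and have the same mean, say $a$. So the conditional expectation of $1.5^{I_t}2^{-J_t}$ is $(1+a/2)(1-a/2)\le1$. It follows that for every code

$$\mathbb E\,Z\le1,\qquad Z=1.5^{\sum_t I_t}\,2^{-\sum_t J_t}. \tag{15}$$

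d) *One of the codes is accurate.* Fix an outcome of all the draws. We build a code for it while running the strategy. Whenever a vector $e_j$ appears, obtain $c_j$ by rounding $\langle e_j,x^\circ\rangle$ toward zero to a multiple of $\gamma/m$. Unused $c_j$ are set to zero. Then always $\|w_t-P_Wx^\circ\|\le\gamma$.

Mark $t$ if some $v\in\{\pm g_t,\pm g_t'\}$ satisfies $\langle v,x^\circ-w_t\rangle>2\gamma$, and label it by this $v$. The corresponding reply satisfies

$$\langle u_i,x^\circ\rangle=\langle v,x^\circ-P_Wx^\circ\rangle>\gamma.$$

By (14) this cannot happen $m$ times, so the marking is admissible. Finally, choose $\tau$ in $[\mu+\alpha/4,\mu+3\alpha/4]$.

At an unmarked time, the values of $l_t$ at $w_t$ and at $x^\circ$ differ by at most $2\gamma=\alpha/4$, and the same is true of $l_t'$. Since $l_t(x^\circ)\le\mu$, we have $J_t=0$. If also $l_t'(x^\circ)>\mu+\alpha$, then $I_t=1$. Hence for this code $\sum J_t\le m$ and $\sum I_t\ge M(\alpha)-m$, so that $1.5^{M(\alpha)}\le3^mZ$.

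Bound this $Z$ by the sum of $Z$ over all codes and apply (15):

$$\mathbb E\,1.5^{M(\alpha)}\le(510n^3)^m\le(8n)^{3m}.$$

Jensen's inequality now gives (13), since $3/\ln1.5<8$.

For $\alpha<D/n$ we use $M(\alpha)\le n$. Moreover $\int_0^\infty m(\alpha)\,d\alpha=8n\bar\kappa_n$. Substituting in (12) and letting $\eta\to0$, we obtain

$$V_0\le D+64\,n\bar\kappa_n\ln(8n)<65\,n\bar\kappa_n\ln(8n),$$

because $D\le n\bar\kappa_n$. ∎

**Proof of Theorem 2.** For each $n$ take the better of the subgradient rule and the rule of the Lemma, so that

$$r_n=\min\{2D/\sqrt n,\ 65\,\bar\kappa_n\ln(8n)\}.$$

Since $n\bar\kappa_n$ is nondecreasing, (4) holds with $\theta=2$. Theorem 1 gives (9).

For the first inequality in (10) we use a resisting oracle in the manner of [2]. Let a method for Lipschitz functions play the game (8). Its queries are $q_1,\dots,q_k$ and its output is $q_{k+1}$. After the reply $u_i$, we give it the value and a subgradient at $q_i$ of

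$$\varphi_i(x)=\max_{j\le i}\langle-u_j,x\rangle .$$

Since $\langle u_j,q_i\rangle=0$ for $j\ge i$, we have $\varphi_{k+1}(q_i)=\varphi_i(q_i)\ge0$. Also $\varphi_i\le\varphi_{k+1}$ everywhere. So all the answers are valid for the convex 1-Lipschitz function $\varphi_{k+1}$. The error on this function is at least

$$-\min_Q\varphi_{k+1}=\max_{x\in Q}\min_i\langle u_i,x\rangle.$$

Hence $\kappa_{k+1}\le\rho_k$.

For the second inequality we turn the local smoothing of [14] into a reduction. For $h>0$ and a convex 1-Lipschitz function $\psi$, let

$$\psi^h(y)=\min_w\Big\{\psi(w)+\frac{\|w-y\|^2}{2h}\Big\}$$

be its Moreau envelope. It is convex, its gradient is $h^{-1}$-Lipschitz, and $\psi-h/2\le\psi^h\le\psi$. The minimizer $w$ lies within distance $h$ of $y$, and the gradient at $y$ is $(y-w)/h$. Thus the value and gradient of $\psi^h$ at $y$ depend only on the restriction of $\psi$ to the closed ball $B(y,h)$.

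Take a method with $k$ calls that guarantees error $s$ for functions with 1-Lipschitz gradient. We use it to minimize a convex 1-Lipschitz function $\varphi$. When it queries $y_i$, we call the oracle of $\varphi$ and obtain a 1-Lipschitz affine function $l_i\le\varphi$ with $l_i(y_i)=\varphi(y_i)$. We answer with the value and gradient at $y_i$ of $h\psi_i^h$, where

$$\psi_i=\max_{j\le i}\,(l_j-2hj).$$

Let $y_{k+1}\in Q$ be the output. For the analysis only, define $l_{k+1}$ and $\psi=\psi_{k+1}$ in the same way.

For $j>i$ we have $l_j(y_i)\le l_i(y_i)$, and hence $l_j-2hj\le l_i-2hi$ on $B(y_i,h)$. Thus $\psi=\psi_i$ on this ball. All our answers therefore belong to the single function $h\psi^h$, whose gradient is 1-Lipschitz. Consequently

$$\psi^h(y_{k+1})-\min_Q\psi^h\le s/h.$$

Furthermore $\psi^h\le\varphi-2h$ everywhere, and $\psi^h(y_{k+1})\ge\varphi(y_{k+1})-2h(k+1)-h/2$. It follows that

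$$\varphi(y_{k+1})-\min_Q\varphi\le \frac sh+\Big(2k+\frac12\Big)h.$$

Minimizing over $h$ gives $\rho_k^2\le(8k+2)s$, and we let $s$ decrease to $s_k$. ∎

Estimate (9) applies in particular to the unconstrained problem of [1] when $Q$ is known to contain a global minimizer. In that setting too, no deterministic method can guarantee an error below $L\kappa_{k+1}^2/(8k+10)$ after $k$ calls.

To see this, scale to $L=1$, take $0<\kappa<\kappa_{k+1}$, and put $h=\kappa/(4k+5)$. Run the last construction with $l_j=-\langle u_j,\cdot\rangle$, where $u_j$ is the reply to $q_j=y_j$ in the game (8). The answers are again consistent, since $l_j(y_i)=0$ for $j\ge i$. For some sequence of replies there is $x\in Q$ with $l_j(x)\le-\kappa$ for all $j$. Replacing $\psi$ by $\max\{\psi,-\kappa\}$ changes nothing on the balls $B(y_i,h)$, and it makes $x$ a global minimizer of $h\psi^h$. The error is then at least $h(\kappa-(2k+2.5)h)=\kappa^2/(8k+10)$.

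**4.** We finish with two classes of sets for which Theorem 2 identifies the optimal rate: in the first up to the exponent, in the second up to logarithms.

a) *Noncompact sets.* Put

$$\beta=\sup\{a\mid\rho_k=O(k^{-a})\},\qquad \sigma=\sup\{a\mid s_k=O(k^{-a})\}.$$

**Corollary 1.** *If $\beta\le1$, then $\sigma=1+2\beta$. The condition $\beta\le1$ holds for every bounded closed convex set $Q$ that is not compact.*

**Proof.** The left inequality in (1) gives $\sigma\le1+2\beta$. The subgradient method gives $\beta\ge1/2$. If $0<a<\beta\le1$, then the mean of $\rho_0,\dots,\rho_{k-1}$ is $O(k^{-a})$, and the right inequality in (1) gives $\sigma\ge1+2a$.

A noncompact $Q$ contains a weakly convergent sequence whose terms stay at distance at least some $\delta>0$ from the limit. The limit lies in $Q$. We take it as the origin, which does not change $\rho_k$.

Fix $\eta>0$. In round $i$ of the game (8), let $W=\operatorname{span}\{q_1,\dots,q_i\}$. The second player chooses a term $z_i$ of the sequence with $\|P_Wz_i\|\le\eta$ and $|\langle z_i,z_j\rangle|\le\eta$ for $j<i$, and replies $u_i=(z_i-P_Wz_i)/\|z_i\|$. The point $x=(z_1+\dots+z_n)/n\in Q$ satisfies

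$$\langle u_i,x\rangle\ge\delta/n-\eta(1+D)/\delta\qquad\text{for all } i.$$

Hence $\kappa_n\ge\delta/n$, and (10) gives $\beta\le1$. ∎

b) *Symmetric sets of sequences.* Let $E=\ell_2$ and

$$H_n=\sup\{\langle w,x\rangle\mid x\in Q,\ \|w\|_\infty\le1,\ \|w\|_2\le\sqrt n\}.$$

**Corollary 2.** *Let the bounded closed convex set $Q\subset\ell_2$ be invariant under permutations and sign changes of the coordinates. Then, with absolute constants $c,C>0$,*

$$c\,\frac{H_k^2}{k^3}\le s_k\le C\ln^4(8k)\,\frac{H_k^2}{k^3},\qquad k\ge2.$$

*The upper bound holds without the invariance assumption, provided $0\in Q$.*

**Proof.** We show that

$$\frac{H_n}{3n}\le\kappa_n\le\frac{4H_n}{n}. \tag{16}$$

Since $H_n$ is nondecreasing and $D\le2H_1$, this gives $\bar\kappa_k\le4\ln(8k)H_k/k$. The corollary then follows from Theorem 2.

For the right inequality in (16), the first player freezes large coordinates, as is done in discrepancy theory [15]. He keeps the sum $w$ of the replies he has accepted, initially zero. If some coordinate has $|w^{(j)}|\ge1$ and its basis vector has not yet been named, he names that vector and ignores the reply. Otherwise he names $w$ and accepts the reply.

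Each accepted reply is orthogonal to the current sum. So after $a$ acceptances $\|w\|_2^2\le a$. A coordinate changes only while its modulus is less than 1, so $\|w\|_\infty\le2$. At most $\|w\|_2^2\le a$ basis vectors are named, so $a\ge n/2$ after $n$ rounds. For $x\in Q$ we obtain

$$\min_i\langle u_i,x\rangle\le\langle w,x\rangle/a\le4H_n/n .$$

For the left inequality we split a vector into blocks, as in [16]. By convexity and sign invariance, setting coordinates to zero does not lead out of $Q$. So in the definition of $H_n$ it is enough to consider finitely supported $x\in Q$ with $x^{(1)}\ge x^{(2)}\ge\dots\ge0$. Put

$$a_1=\frac1n\sum_{j\le n}x^{(j)},\qquad a_2=\Big(\frac1n\sum_{j>n}(x^{(j)})^2\Big)^{1/2}.$$

Then $\langle w,x\rangle\le n(a_1+a_2)$ for every admissible $w$.

We claim that $Q$ contains a sum of $n$ blocks with disjoint finite supports, each of norm at least $(a_1+a_2)/3$. If $a_2\le2a_1$, average $x$ over the permutations of its first $n$ coordinates, and take these coordinates as the blocks. If $a_2>2a_1$, every coordinate with $j>n$ is less than $a_2/2$, and their squares sum to $na_2^2$. Grouping them consecutively gives $n$ blocks with squared norms in $[a_2^2/4,\,a_2^2/2)$. This proves the claim.

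In round $i$ the second player shifts the $i$th block to unused coordinates. He takes them so remote that the normalized block $v_i$ satisfies $\|P_Wv_i\|\le\eta$, where $W=\operatorname{span}\{q_1,\dots,q_i\}$. He replies $u_i=v_i-P_Wv_i$. The sum $x'$ of the shifted blocks belongs to $Q$, and $\langle u_i,x'\rangle\ge(a_1+a_2)/3-\eta D$ for all $i$. Letting $\eta\to0$ and taking the supremum over $x$ proves (16). ∎

For the unit ball of $\ell_p$, $1\le p\le2$, we have $H_n=n^{1-1/p}$. The rate is then $k^{-1-2/p}$ up to logarithms of $k$, in agreement with the exponents obtained for finite-dimensional balls in [7, 8]. Thus the optimal exponents of noncompact sets fill exactly the interval $[2,3]$.

**Literature**

1. Nesterov Yu. E. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR, 269, 1983.
2. Nemirovsky A. S., Yudin D. B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
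3. Kim D., Fessler J. A. Optimized first-order methods for smooth convex minimization. Math. Program., 159, 2016.
4. Drori Y. The exact information-based complexity of smooth convex minimization. J. Complexity, 39, 2017.
5. Guzmán C. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. COLT, 2015.
6. Bullins B., Guzmán C., Martínez-Rubio D., Molina M. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
7. Martínez-Rubio D., Bullins B., Guzmán C., Molina M. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
8. Loginov T., Gasnikov A., Dorn Y., Shestakov A., Tupitsa N., Osmanov O., Dvinskikh D. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
9. Lemaréchal C., Nemirovskii A., Nesterov Yu. New variants of bundle methods. Math. Program., 69, 1995.
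10. Lan G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program., 149, 2015.
11. Garber D., Hazan E. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. SIAM J. Optim., 26, 2016.
12. Rakhlin A., Sridharan K., Tewari A. Online learning via sequential complexities. J. Mach. Learn. Res., 16, 2015.
13. Ben-David S., Pál D., Shalev-Shwartz S. Agnostic online learning. COLT, 2009.
14. Guzmán C., Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 31, 2015.
15. Lovett S., Meka R. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput., 44, 2015.
16. Montgomery-Smith S. J. The distribution of Rademacher sums. Proc. Amer. Math. Soc., 109, 1990.
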